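\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Ass}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Rem}{Remark}
\newtheorem{Def}{Definition}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Optimal Parameter Design for DIGing on Unweighted Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Tian, Chai and Xu determined the optimal worst-case convergence rate of DIGing on the unweighted sum of squares, using transfer functions and the Routh criterion. We give a short, self-contained proof of their theorem. The iteration matrix has the form $I-\alpha F^2$, where $\alpha$ is the step size and $F$ depends only on the graph and on the ratio of the two design parameters. The parameters therefore separate. The step size follows from the classical rule for Richardson's iteration, and the ratio from a one-line inequality. The equality cases give attainment and uniqueness.
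\end{abstract}

\begin{keyword}
DIGing, Worst-Case Convergence Rate, Optimal Parameter Design, Richardson Iteration, Condition Number
\end{keyword}

\end{frontmatter}

\section{Introduction}

Gradient tracking allows a network of agents to minimize a sum of local functions exactly with a constant step size. A standard method of this kind is the DIGing algorithm of \cite{nedic2017}; see also \cite{qu2018}. Its linear convergence is well understood, but the step sizes supplied by the usual convergence proofs are conservative.

Sharper results come from treating the iteration as a dynamic system. For average consensus, \cite{xiao2004} optimized the weights, and \cite{yi2020} designed protocols in the graph frequency domain. \cite{sundararajan2020} bounded the rates of distributed optimization methods by semidefinite programming. \cite{koloskova2021} diagonalized a variant of gradient tracking on the sum of squares. \cite{wang2026} found the best step size of that variant for equal curvatures, under a condition on the spectrum, from explicit root formulas. \cite{tian2026b} used the Routh criterion and the small-gain theorem to optimize the step size of DIGing for smooth strongly convex functions. In the last three works the mixing matrix is not a design variable.

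\cite{tian2026a} solved a joint design problem. For the unweighted sum of squares, they found the step size $\alpha$ and the communication gain $\varepsilon$ that give DIGing its best worst-case rate. Their proof, the only one known to us, computes a closed-loop transfer matrix and applies a bilinear map and the Routh criterion. This yields five inequalities coupling $\alpha$, $\varepsilon$ and the rate. Two lemmas and an equation with a radical produce a candidate optimum, which is then checked against all five inequalities. A further argument identifies the limit of the iterates.

In this paper, we prove the same theorem without a stability criterion or a feasibility check. We keep the graph frequency decomposition used in the works above. The new observation is that each block of the iteration equals $I-\alpha F_i^2$, where $F_i$ involves the parameters only through $\varepsilon/\alpha$. What remains is to minimize a condition number, and this takes one line. The same condition number appears in work of \cite{bjorck1967} on least squares (Remark~\ref{rem:credit}). The proof also shows that the design is optimal on each individual graph. A separate proposition shows that negative parameters, which \cite{tian2026a} do not treat, give no improvement.

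\section{Preliminary}

\subsection{Problem Formulation and Notations}

Each of $N\ge2$ agents holds a vector $r_i\in\mathbb{R}^d$, and together they solve
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^d}\ \frac12\sum_{i=1}^N\|x-r_i\|^2 .
\end{equation}
The solution is the mean $x^*=\frac1N\sum_i r_i$. We write $\mathbf 1$ for the all-ones vector and $\rho(A)$ for the spectral radius of $A$. For a sequence $v(k)$ of vectors or matrices, put
$$\rate v(k)=\limsup_{k\to\infty}\|v(k)\|^{1/k}.$$
Shifting the index does not change the rate. The rate of a fixed linear combination of sequences is at most the largest of their rates. Gelfand's formula states that $\rate A^k=\rho(A)$ for every square matrix $A$ \citep{horn2013}.

\subsection{Spectral Graph Theory}

The agents communicate over a graph $\mathcal G$ with weight matrix $W$ and Laplacian $\mathcal L=\mathrm{diag}(W\mathbf 1)-W$.

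\begin{Ass}\label{ass}
The matrix $W$ is symmetric with nonnegative entries, and $\mathcal G$ is connected.
\end{Ass}

\cite{tian2026a} also assume that $W$ is positive semidefinite, which we do not need. Under Assumption~\ref{ass}, $\mathcal L$ has orthonormal eigenvectors $u_1=\mathbf 1/\sqrt N,u_2,\dots,u_N$ with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ \citep{godsil2001}. We set $\kappa=\lambda_2/\lambda_N\in(0,1]$.

\section{DIGing algorithm and its worst-case rate}

The algorithm acts on the $d$ coordinates separately and identically, so we take $d=1$. Stack the local variables and the data into $\boldsymbol x,\boldsymbol y,\boldsymbol r\in\mathbb R^N$. DIGing with step size $\alpha$ and gain $\varepsilon$ is
\begin{equation}\label{eq:diging}
\begin{split}
\boldsymbol x(k+1)&=(I-\varepsilon\mathcal L)\boldsymbol x(k)-\alpha\boldsymbol y(k),\\
\boldsymbol y(k+1)&=(I-\varepsilon\mathcal L)\boldsymbol y(k)+\boldsymbol x(k+1)-\boldsymbol x(k),
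\end{split}
\end{equation}
where $\boldsymbol x(0)$ is arbitrary and $\boldsymbol y(0)=\boldsymbol x(0)-\boldsymbol r$. If $\alpha=0$, the mean of $\boldsymbol x(k)$ never moves. If $\varepsilon=0$, the start $\boldsymbol x(0)=\boldsymbol r$ is stationary. Neither choice solves \eqref{eq:problem} in general, so both parameters are nonzero throughout.

\begin{Def}
Let $\boldsymbol e(k)=\boldsymbol x(k)-x^*\mathbf 1$. The convergence rate of \eqref{eq:diging} on $\mathcal G$ is
$$\gamma=\gamma(\alpha,\varepsilon;\mathcal G)=\sup_{\boldsymbol x(0)}\ \rate\boldsymbol e(k).$$
\end{Def}

When $\gamma<1$, it is the least number such that $\theta^{-k}\|\boldsymbol e(k)\|\to0$ for all $\theta\in(\gamma,1]$ and all starts. This is the notion used by \cite{tian2026a}. Lemma~\ref{lem} will show that $\gamma$ does not depend on $\boldsymbol r$.

Let $\{\mathcal G\}_{[\lambda_2,\lambda_N]}$ be the class of connected graphs whose nonzero Laplacian eigenvalues lie in $[\lambda_2,\lambda_N]$. The design problem is
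\begin{equation}\label{eq:design}
\gamma^*=\min_{\alpha,\varepsilon>0}\ \ \sup_{\mathcal G'\in\{\mathcal G\}_{[\lambda_2,\lambda_N]}}\gamma(\alpha,\varepsilon;\mathcal G').
\end{equation}
As in \cite{tian2026a}, the endpoints are those of a given graph $\mathcal G$. This covers every interval $[\underline\lambda,\overline\lambda]\subset(0,\infty)$, since the triangle with edge weights $\underline\lambda/3$, $\underline\lambda/3$, $\overline\lambda/2-\underline\lambda/6$ has eigenvalues $0,\underline\lambda,\overline\lambda$.

\section{Convergence analysis and optimal parameter design}

\subsection{Decomposition and Factorization}

Put $\tau=\varepsilon/\alpha$ and $z_i=(u_i^T\boldsymbol e,\ u_i^T\boldsymbol y)^T$. Since $\mathcal L\mathbf 1=0$, we may replace $\boldsymbol x$ by $\boldsymbol e$ in \eqref{eq:diging}. Substituting the first equation into the second gives $z_i(k+1)=A_iz_i(k)$, where
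\begin{equation}\label{eq:square}
\begin{gathered}
A_i=\begin{bmatrix}1-\varepsilon\lambda_i&-\alpha\\-\varepsilon\lambda_i&\ 1-\varepsilon\lambda_i-\alpha\end{bmatrix}=I-\alpha F_i^2,\\
F_i=\begin{bmatrix}0&\ 1\\ \tau\lambda_i&\ 1\end{bmatrix}.
\end{gathered}
\end{equation}
The eigenvalues of $F_i$ are the roots of
\begin{equation}\label{eq:roots}
\mu(\mu-1)=\tau\lambda_i .
\end{equation}
Let $S$ consist of the number $1$ and the roots of \eqref{eq:roots} for $i=2,\dots,N$. It depends on the parameters only through $\tau$.

\begin{Lem}\label{lem}
Under Assumption~\ref{ass}, $\gamma=\max_{\mu\in S}|1-\alpha\mu^2|$.
\end{Lem}

\begin{pf}
By \eqref{eq:square}, the right side is the largest of $|1-\alpha|$ and $\rho(A_2),\dots,\rho(A_N)$. Let $b=(1,1)^T$, so that $A_1b=(1-\alpha)b$. The vectors $\boldsymbol e(0)$ and $\boldsymbol y(0)$ have the same mean, so $z_1(0)$ is a multiple of $b$ and $z_1(k)=(1-\alpha)^kz_1(0)$. For $i\ge2$ we have $\rate z_i(k)\le\rho(A_i)$. This proves ``$\le$''.

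Conversely, $\alpha\boldsymbol y(k)=(I-\varepsilon\mathcal L)\boldsymbol e(k)-\boldsymbol e(k+1)$, so $\rate z_i(k)\le\gamma$ for every start. Adding $u_i$ to $\boldsymbol x(0)$ adds $A_i^kb$ to $z_i(k)$, and hence $\rate A_i^kb\le\gamma$. For $i=1$ this says $|1-\alpha|\le\gamma$. For $i\ge2$ the two entries of $A_ib$ differ by $\varepsilon\lambda_i\ne0$. Thus $b$ and $A_ib$ span the plane, and $\rho(A_i)=\rate A_i^k\le\gamma$.
\end{pf}

\subsection{Optimal Parameter Design}

We can now prove the result of \cite{tian2026a}.

\begin{thm}\label{thm}
Under Assumption~\ref{ass}, problem \eqref{eq:design} has the value
\begin{equation}\label{eq:gamma}
\gamma^*=\frac{4-\kappa^2+\kappa\sqrt{\kappa^2+8\kappa}}{2(\kappa^2+2\kappa+2)}
\end{equation}
and the unique minimizer
\begin{equation}\label{eq:param}
\alpha^*=1-\gamma^*,\qquad \varepsilon^*=\frac{2}{\lambda_2}(1-\gamma^*).
\end{equation}
The same holds if the class in \eqref{eq:design} is replaced by the single graph $\mathcal G$. With these parameters, $x_i(k)\to x^*$ for every agent and every start.
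\end{thm}

\begin{pf}
Since $\tau>0$, the roots of \eqref{eq:roots} for $i\ge2$ are $-s_i$ and $1+s_i$, where $s_i>0$ solves $s_i(1+s_i)=\tau\lambda_i$ and increases with $\lambda_i$. The smallest and largest moduli in $S$ are therefore
$$m=\min\{1,s_2\},\qquad M=1+s_N,$$
and Lemma~\ref{lem} reads
\begin{equation}\label{eq:rate}
\gamma=\max\{1-\alpha m^2,\ \alpha M^2-1\}.
\end{equation}
Shrinking $[\lambda_2,\lambda_N]$ cannot decrease $m$ or increase $M$. Hence $\mathcal G$ attains the supremum in \eqref{eq:design}, and it suffices to minimize \eqref{eq:rate}.

\emph{The step size.} Fix $\tau$ and put $R=M/m>1$. One term in \eqref{eq:rate} decreases in $\alpha$ and the other increases. The unique best $\alpha$ makes them equal, which gives
\begin{equation}\label{eq:richardson}
\alpha=\frac{2}{m^2+M^2},\qquad \gamma=1-\frac{2}{R^2+1}.
\end{equation}

\emph{The ratio.} It remains to minimize $R$ over $\tau$. We have $M(M-1)=\tau\lambda_N=s_2(1+s_2)/\kappa$. Using $m\le1$ and $m\le s_2$, we get
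\begin{equation}\label{eq:key}
R(R-1)\ge\frac{M(M-1)}{m^2}=\frac1\kappa\cdot\frac{s_2}{m}\cdot\frac{1+s_2}{m}\ge\frac2\kappa .
\end{equation}
Equality holds throughout exactly when $s_2=1$, that is, when $\tau=2/\lambda_2$. So this is the unique best ratio. For it $m=1$, whence $\gamma^*=1-\alpha^*$ and $\varepsilon^*=2\alpha^*/\lambda_2$. This is \eqref{eq:param}.

\emph{The value.} Put $\Delta=\sqrt{\kappa^2+8\kappa}$. At the optimum $R^2=R+2/\kappa$, so $R=(\kappa+\Delta)/(2\kappa)$ and
$$1-\gamma^*=\frac{2}{R^2+1}=\frac{4\kappa}{3\kappa+4+\Delta}=\frac{\kappa(3\kappa+4-\Delta)}{2(\kappa^2+2\kappa+2)}.$$
This is \eqref{eq:gamma}. Finally, $\gamma^*<1$ gives $\boldsymbol e(k)\to0$.
\end{pf}

\begin{Rem}
\cite{tian2026a} state the result twice: in their Theorem~2 for the algorithm, and in their Theorem~1 for the subsystem that omits the coordinate $u_1^T\boldsymbol x$. That subsystem splits into the blocks $1-\alpha,A_2,\dots,A_N$. Its spectral radius is the quantity in Lemma~\ref{lem}, so both statements have been proved.
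\end{Rem}

\begin{Rem}\label{rem:credit}
Both minimizations have classical counterparts. Formula \eqref{eq:richardson} is the optimal step of Richardson's iteration \citep{saad2003}. Also, with $B=[\sqrt{\lambda_2}\,u_2,\dots,\sqrt{\lambda_N}\,u_N]$, the set $S$ is the spectrum of
$$\begin{bmatrix}I&\sqrt\tau B\\ \sqrt\tau B^T&0\end{bmatrix},$$
and $R$ is the condition number of this matrix. It is a scaled augmented matrix of a least squares problem, and its best scaling, with $R=\frac12+\sqrt{\frac14+\frac2\kappa}$, is due to \cite{bjorck1967}. Line \eqref{eq:key} proves that fact directly. What we add is the identity \eqref{eq:square}, which reduces the design of DIGing to these two steps.
\end{Rem}

\begin{Rem}
The proof explains the limit $\gamma^*\ge3/5$ observed by \cite{tian2026a}. The set $S$ contains $1$, $-s_2$ and $1+s_2$, and the third modulus is the sum of the other two. Hence $R\ge2$ on every graph, and \eqref{eq:richardson} gives $\gamma\ge3/5$.
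\end{Rem}

The minimization carried out by \cite{tian2026a} is over positive parameters, as in \eqref{eq:design}. However, \eqref{eq:diging} can also converge with a negative gain. For $\kappa=1$, the choice $\alpha=8/5$, $\varepsilon=-2/(5\lambda_2)$ gives $S=\{1,1/2\}$ and $\gamma=3/5=\gamma^*$. The following supplement, which Theorem~\ref{thm} does not need, shows that such choices never do better.

\begin{Pro}
Under Assumption~\ref{ass}, if $\alpha<0$ or $\varepsilon<0$, then $\gamma\ge\gamma^*$. The inequality is strict when $\kappa<1$.
\end{Pro}

\begin{pf}
We may assume $\gamma<1$ and write $\gamma=1-2/(Q^2+1)$ with $Q\ge1$. Since $1\in S$, Lemma~\ref{lem} gives $0<\alpha\le1+\gamma$. Thus $\tau<0$, and for all $\mu\in S$ the lemma gives
$$(\re\mu)^2\ge\re(\mu^2)\ge\frac{1-\gamma}{\alpha}\ge\frac{1-\gamma}{1+\gamma}=\frac1{Q^2}.$$
For $i\ge2$, the roots $\mu,\mu'$ of \eqref{eq:roots} have sum $1$ and product $c_i=|\tau|\lambda_i>0$. Their real parts are therefore positive, and so at least $1/Q$. As these real parts sum to $1$, we obtain $Q\ge2$ and
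\begin{gather*}
c_i\ge\re\mu\cdot\re\mu'\ge(Q-1)/Q^2,\\
2c_i=1-\mu^2-(\mu')^2\le(Q^2-2)/Q^2 .
\end{gather*}
Consequently
$$\frac2\kappa=\frac{2c_N}{c_2}\le\frac{Q^2-2}{Q-1}\le2(Q-1)\le Q(Q-1),$$
where the middle inequality is $(Q-2)^2\ge0$. So $Q$ is at least the optimal $R$ in \eqref{eq:key}, and $\gamma\ge\gamma^*$. Equality forces $Q=2$ and $\kappa=1$.
\end{pf}

\section{Conclusion}

On the unweighted sum of squares, DIGing is a Richardson iteration for the square of a matrix that involves the parameters only through $\varepsilon/\alpha$. From this we have recovered the optimal rate and parameters of \cite{tian2026a}, together with convergence to the minimizer, by one lemma and one inequality. The decomposition relies on all agents having the same curvature. Whether a similar reduction solves the joint design problem for unequal curvatures is left for future work.

\begin{thebibliography}{99}

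\bibitem[Bj\"orck(1967)]{bjorck1967}
Bj\"orck, \AA. (1967). Iterative refinement of linear least squares solutions I. \emph{BIT}, 7, 257--278.

\bibitem[Godsil and Royle(2001)]{godsil2001}
Godsil, C. and Royle, G. (2001). \emph{Algebraic Graph Theory}. Springer.

\bibitem[Horn and Johnson(2013)]{horn2013}
Horn, R.A. and Johnson, C.R. (2013). \emph{Matrix Analysis}, 2nd edition. Cambridge University Press.

\bibitem[Koloskova et~al.(2021)]{koloskova2021}
Koloskova, A., Lin, T., and Stich, S.U. (2021). An improved analysis of gradient tracking for decentralized machine learning. \emph{Advances in Neural Information Processing Systems}, 34. arXiv:2202.03836.

\bibitem[Nedi\'c et~al.(2017)]{nedic2017}
Nedi\'c, A., Olshevsky, A., and Shi, W. (2017). Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM Journal on Optimization}, 27(4), 2597--2633.

\bibitem[Qu and Li(2018)]{qu2018}
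Qu, G. and Li, N. (2018). Harnessing smoothness to accelerate distributed optimization. \emph{IEEE Transactions on Control of Network Systems}, 5(3), 1245--1260.

\bibitem[Saad(2003)]{saad2003}
Saad, Y. (2003). \emph{Iterative Methods for Sparse Linear Systems}, 2nd edition. SIAM.

\bibitem[Sundararajan et~al.(2020)]{sundararajan2020}
Sundararajan, A., Van Scoy, B., and Lessard, L. (2020). Analysis and design of first-order distributed optimization algorithms over time-varying graphs. \emph{IEEE Transactions on Control of Network Systems}, 7(4), 1597--1608.

\bibitem[Tian et~al.(2026a)]{tian2026a}
Tian, Q., Chai, L., and Xu, J. (2026a). Optimal parameter design for DIGing on minimizing unweighted sum of squares. arXiv:2607.25463.

\bibitem[Tian et~al.(2026b)]{tian2026b}
Tian, Q., Chai, L., and Xu, J. (2026b). Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601.

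\bibitem[Wang et~al.(2026)]{wang2026}
Wang, Y., Ballotta, L., Carli, R., Iannelli, A., Cao, X., and Schenato, L. (2026). Adaptive stepsizes with certified convergence in distributed gradient tracking with quadratic costs. arXiv:2608.03548.

\bibitem[Xiao and Boyd(2004)]{xiao2004}
Xiao, L. and Boyd, S. (2004). Fast linear iterations for distributed averaging. \emph{Systems \& Control Letters}, 53(1), 65--78.

\bibitem[Yi et~al.(2020)]{yi2020}
Yi, J.-W., Chai, L., and Zhang, J. (2020). Average consensus by graph filtering: New approach, explicit convergence rate, and optimal design. \emph{IEEE Transactions on Automatic Control}, 65(1), 191--206.

\end{thebibliography}
\end{document}
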